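# Adversarial latent reconstruction generalizes below the VC dimension on Lipschitz-generated classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-agnostic self-supervised learning (SSL) can replace hand-designed augmentations with adversarial perturbations. We show that the adversary reduces the number of samples needed, by up to a factor of the dimension.

Suppose that there are $r$ classes with fixed proportions, each a $\sigma$-Lipschitz image of a Gaussian, and that the budget $\epsilon$ exceeds $\sigma$ by a logarithmic factor. Let $V$ be the VC dimension of the encoder with a linear head. Given $\widetilde O(1+V\sigma^2/\epsilon^2)$ unlabeled samples, every encoder that accurately reconstructs bounded, whitened, $(r-1)$-dimensional targets from worst-case views classifies new data from one label per class. In the worst case, no learner improves on this by more than logarithmic factors, even with labels. For an explicit ReLU architecture on $\mathbb R^d$, random views with the same budget need $\widetilde\Omega(d)$ times more samples to exclude useless solutions.

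The proof rests on a Gaussian concentration inequality that holds uniformly over any VC class. The inequality also gives a law of robustness for ReLU networks with unbounded weights, and shows that disambiguating constant-margin halfspaces requires VC dimension $\Omega(d/\log d)$.

## 1 Introduction

Learned perturbations allow one SSL method to serve images, audio and tables [1, 2]. In adversarial perturbation based latent reconstruction (APLR), Chen, Tian and Lee [1] train an encoder to recover the embedding of a sample from a view chosen by an adversary. They report 85.9% accuracy on CIFAR-10, against 53.6% with Gaussian noise. Their theorem does not address this gap. It treats the views as a fixed distribution, assumes unlimited unlabeled data, and depends on a spectral gap that is not shown to exist.

With finite data, the main obstacle is memorization. In high dimension the views of different samples do not overlap, so an expressive encoder can fit the pretext task and learn nothing [4]. Uniform convergence excludes this once the number of samples exceeds the capacity of the network [3]. Practical networks, however, have many more weights than training samples.

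We prove that adversarial views exclude memorization far below that threshold. On Lipschitz-generated classes, one sample with its worst-case view does the work of about $\epsilon^2/\sigma^2$ ordinary samples. When the budget per coordinate is a constant, this factor is of order $d$. The encoder is constrained only through its VC dimension, so it may be discontinuous or have arbitrarily large weights.

For a finite class of encoders, such a statement follows from concentration of measure and a union bound, as in the law of robustness of Bubeck and Sellke [5]. For a VC class there is nothing to take a union over. Sets that agree on almost all of the data can have very different neighborhoods, and the neighborhoods of a VC class can have unbounded VC dimension [6]. Our main technical result, Theorem 3.4, overcomes this. We discretize Gaussian space into a tree and show that it suffices to count the behaviors of the class along *one path* of that tree.

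## 2 Adversarial latent reconstruction from a finite sample

We write $|\cdot|$ for the Euclidean norm and $\gamma_D$ for the standard Gaussian measure on $\mathbb R^D$. The letters $c,C$ denote positive universal constants whose values may change.

**Latent reconstruction** We observe i.i.d. unlabeled samples $x_1,\dots,x_n\in\mathbb R^d$ from $r\ge2$ classes, each of probability at least $w$. Let $k=r-1$, and let $\mathcal H$ be a class of Borel encoders $\psi:\mathbb R^d\to\mathbb R^k$. We say that $\mathcal H$ has *capacity* $V\ge1$ if the threshold sets

$$\{x:\langle v,\psi(x)\rangle\ge t\},\qquad \psi\in\mathcal H,\ v\in\mathbb R^k,\ t\in\mathbb R,$$

have VC dimension at most $V$. For ReLU networks with $W$ weights and $L$ layers, $V=O(WL\log W)$ [9].

Each sample has a target $\eta_i\in\mathbb R^k$. In [1] the targets come from a second encoder. We allow any *admissible* targets, meaning that

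$$\sum_i\eta_i=0,\qquad \frac1n\sum_i\eta_i\eta_i^\top=\mathbf I,\qquad |\eta_i|^2\le\frac2w. \tag{1}$$

The first two conditions are the whitening constraints of [1]. We add the third so that a few samples cannot carry all of the variance.

**Adversarial perturbation** Fix any norm $\|\cdot\|$ on $\mathbb R^d$ and a budget $\epsilon$. A *view* of $x$ is a point $x+\delta$ with $\|\delta\|\le\epsilon$. We take the generator to be a best response to the encoder, which gives the loss

$$\widehat{\mathcal L}(\psi,\eta)=\frac1n\sum_{i=1}^n\ell_i,\qquad \ell_i=\sup_{\|\delta\|\le\epsilon}|\psi(x_i+\delta)-\eta_i|^2. \tag{2}$$

**Training and evaluation** Training minimizes (2) over $\psi\in\mathcal H$ and admissible targets. We then draw one fresh labeled example $x'_a$ from each class $a$ and predict $\arg\min_a|\psi(x)-\psi(x'_a)|$. This *one-shot probe* is a linear classifier, with a bias term, on $\psi(x)$.

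## 3 Theoretical Analysis

We make one assumption about the data. A second assumption serves only to ensure that a small loss is attainable.

**Assumption 3.1** (Lipschitz-generated classes)**.** *Given the label $y=a$, we have $x=g_a(z)$ with $z\sim\gamma_D$, where $\|g_a(z)-g_a(z')\|\le\sigma|z-z'|$ for all $z,z'$.*

This model appears in [7]. The maps $g_a$ are unknown and otherwise arbitrary. With the Euclidean norm, it covers all strongly log-concave classes [8]. Suppose that the $g_a$ are 1-Lipschitz into $\ell_2^d$ and that the budget is $\rho\,d^{1/p}$ in $\ell_p$, with $1\le p\le2$. Then we may take $\epsilon^2/\sigma^2=\rho^2d$.

**Assumption 3.2** (Robust realizability)**.** *The class $\mathcal H$ is closed under affine maps of the output. There are $\psi^*\in\mathcal H$ and an affine map $B:\mathbb R^k\to\mathbb R^r$ such that $\mathbb E\sup_{\|\delta\|\le\epsilon}|B\psi^*(x+\delta)-e_y|^2\le\alpha$, where $e_y$ is the one-hot label.*

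**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $\mathcal H$ has capacity $V$. Let $\beta,\zeta\in(0,1/2]$ and $n\ge(8/w)\log(2r/\zeta)$, and suppose that*

$$\frac{\epsilon^2}{\sigma^2}\ \ge\ \frac C{w^4}\Big(1+\frac Vn\Big)\log\frac{nD}{\beta}. \tag{3}$$

*(a) With probability at least $1-\zeta$, the following holds for every $\psi\in\mathcal H$ and all admissible targets with $\widehat{\mathcal L}(\psi,\eta)\le w^2/1000$. There are points $m_1,\dots,m_r$, at mutual distance at least $\sqrt2$, such that*

$$\Pr\big(|\psi(x)-m_a|>\tfrac14\ \big|\ y=a\big)\le\beta\qquad\text{for all }a.$$

*In particular, the one-shot probe has expected error at most $(r+1)\beta$.*

*(b) If Assumption 3.2 also holds with $\alpha\le\zeta w^3/2000$, then with probability at least $1-2\zeta$ the conclusion of (a) holds and such a pair $(\psi,\eta)$ exists.*

Condition (3) has two terms. The first asks that $\epsilon/\sigma$ exceed a logarithmic threshold. The second asks for $n\gtrsim V\sigma^2/\epsilon^2$, up to logarithms and powers of $w$. Solving for $\beta$ gives the learning curve

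$$\beta=nD\exp\Big(-c\,w^4\,\frac{\epsilon^2}{\sigma^2}\cdot\frac n{n+V}\Big).$$

The exponent grows linearly in $n$ throughout the range $n\le V$, where classical VC bounds are vacuous. No spectral gap or overlap between views is assumed.

Theorem 3.3 follows from the next inequality, in which distances are Euclidean.

**Theorem 3.4** (Uniform concentration over a VC class)**.** *Let $\mathcal S$ be a family of Borel subsets of $\mathbb R^D$ with VC dimension at most $V$, where $V\ge1$. Let $z_1,\dots,z_n$ be i.i.d. from $\gamma_D$, and let $\beta\in(0,1/2]$. Then*

$$\mathbb E\sup_{S\in\mathcal S:\ \gamma_D(S)\ge\beta}\exp\Big(\frac18\sum_{i=1}^n\operatorname{dist}(z_i,S)^2\Big)\le\Big(\frac3\beta\Big)^{2n}\Big(\frac{nD}\beta\Big)^{CV}. \tag{4}$$

The classical $\varepsilon$-net theorem says that a sample much larger than $V$ *meets* every large set of the class. Theorem 3.4 says that a sample of any size comes *close* to every large set. The mean squared distance is $\widetilde O(1+V/n)$, although the sample points are at squared distance of order $D$ from one another. Both theorems are proved in Appendix C.

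## 4 Comparisons and consequences

The results of this section are proved in Appendix D.

**Random views** The gain disappears if the views are fixed before the encoder is chosen. Consider uniform labels $y=\pm1$, data $x\sim N(y\sqrt d\,e_1,\mathbf I_d)$, and the Euclidean budget $\epsilon=\sqrt d/10$.

**Theorem 4.1.** *Fix $b\ge1$. Let $d$ be sufficiently large and $d\le m\le d^b$. There is a class $\mathcal H$ of constant-depth ReLU networks with $O_b(m\log d)$ weights such that, for each $n$ with $C_b(m/d)\log^3d\le n\le m$, the following hold with probability at least $0.9$.*

*(a) The minimum of (2) is zero, and every minimizer has expected one-shot error at most $3/d$.*

*(b) Take any targets, and any distributions $K_i$ on the views of $x_i$. Both may depend on the whole labeled sample. Then some $\psi\in\mathcal H$ satisfies $K_i(\psi\ne\eta_i)<d^{-b}$ for all $i$, while every classifier based on $\psi(x)$ has error at least $1/2-d^{-b}$.*

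If each $K_i$ is uniform on at most $d^b$ views, the useless encoder in (b) has loss exactly zero. Taking the labels as targets gives the same conclusion for supervised training with these augmentations. The theorem concerns what the objective enforces. An optimizer might still avoid such encoders through its implicit bias.

**Supervised learning** The dependence on $V\sigma^2/\epsilon^2$ is necessary for every algorithm, at least when the dimension is polynomially large.

**Theorem 4.2.** *Let $\sigma=1$, $\epsilon\ge1$, $V\ge C\epsilon^2$ and $d=D\ge CV\epsilon^4$, with the Euclidean norm. There are a class $\mathcal H$ of capacity $V$ and a family of balanced two-class distributions, each satisfying Assumptions 3.1 and 3.2 with $\alpha=2e^{-2\epsilon^2}$, with the following property. Every learner given $n\le cV/\epsilon^2$ labeled samples has expected error at least $0.3$ on some member of the family.*

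**Robust memorization** Theorem 3.4 gives a law of robustness in terms of VC dimension alone.

**Corollary 4.3.** *Let $x_i=g(z_i)$, where $g$ is $\sigma$-Lipschitz and the $z_i$ are i.i.d. from $\gamma_D$. Let the $y_i$ be independent uniform signs, and let $\mathcal H$ be a real-valued class of capacity $V$. With probability at least $1-Ce^{-cn}$, the following holds for all $\epsilon>0$. If some $\psi\in\mathcal H$ has $y_i\psi>0$ on every view of every $x_i$, then*

$$V\ge\frac{c\,n\,\epsilon^2}{\sigma^2\log(2nD)}.$$

*In particular, let $x_i\sim N(0,\mathbf I_d/d)$ and fix a ReLU architecture with $W$ weights and $L$ layers. Every network of this architecture with $\psi(x_i)=y_i$ for all $i$ has Lipschitz constant on $\mathbb R^d$ at least*

$$c\sqrt{\frac{nd}{WL\,\log W\,\log(2nd)}},$$

*whatever the size of its weights.*

For two layers, this is the rate conjectured in [10], up to logarithms.

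**Large-margin halfspaces** Alon, Hanneke, Holzman and Moran [11] asked whether halfspaces with a fixed margin can be completed to a class of total functions whose VC dimension does not depend on $d$. The case $n=1$ of Theorem 3.4 shows that the obvious completion, by halfspaces, is optimal up to a logarithm.

**Corollary 4.4.** *Let $0<\lambda<1$, and let $\mathcal S$ be a family of subsets of the unit sphere in $\mathbb R^d$. Suppose that, for each unit vector $u$, some $S_u\in\mathcal S$ contains $\{x:\langle u,x\rangle\ge\lambda\}$ and is disjoint from $\{x:\langle u,x\rangle\le-\lambda\}$. Then $\mathcal S$ has VC dimension at least $c(1-\lambda)^2d/\log(2d)$.*

## 5 Conclusions

On a fixed number of Lipschitz-generated classes, and above a logarithmic threshold on the budget, worst-case views lower the sample requirement of latent reconstruction from about $V$ to about $V\sigma^2/\epsilon^2$. This rate is optimal up to logarithms in the worst case, and views fixed in advance do not give the same guarantee.

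The result is statistical. It assumes that the inner maximization is solved, and it says nothing about the time needed to find a good encoder. It also uses embeddings of dimension $r-1$. We do not know whether the factor $\log(nD)$ is necessary.

## A Background

The proof of Theorem 3.4 uses three known facts.

**Maurey's inequality** [12]. Let $G:\mathbb R\to(0,\infty]$ be a step function that is finite on some interval of positive length. Then

$$\int\inf_s\big[e^{(t-s)^2/4}G(s)\big]\,d\gamma_1(t)\ \le\ \Big(\int\frac{d\gamma_1}{G}\Big)^{-1}. \tag{5}$$

**Approximations** [13]. Let $\mathcal S$ be a finite family of measurable sets with VC dimension at most $V$, where $V\ge1$. For every probability measure $\nu$ and $\theta\in(0,1)$, there is a multiset $Q$ of at most $CV/\theta^2$ points with the following property. For every $S\in\mathcal S$, the fraction of $Q$ that lies in $S$ is within $\theta$ of $\nu(S)$.

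**The Sauer–Shelah lemma** [14]. If $m\ge V$, a family of VC dimension at most $V$ has at most $(em/V)^V$ distinct intersections with any set of at most $m$ points.

## B Related methods

**Theory of SSL** Spectral analyses [1, 3] work with a fixed distribution of views. Wei et al. [15] combine worst-case consistency with an expansion assumption, which is close in spirit to Assumption 3.1. Both [3] and [15] pass to finite samples by bounding a population loss through uniform convergence. We never show that the pretext loss generalizes. Instead, the adversarial training loss directly controls the clean test error. Xing et al. [16] study a different benefit of adversarial pre-training, namely feature purification.

**Laws of robustness** The closest earlier work is [5], which is the source of the idea that concentration makes smooth memorization cost a factor $d$ more parameters. It concerns globally Lipschitz functions with polynomially bounded weights. Gao [17] uses transport inequalities to bound population risk by a distributionally robust empirical risk, under regularity and complexity conditions on the losses. Unbounded weights are treated in [18] for two-layer piecewise linear networks, and [19] gives lower bounds for robust memorization of worst-case data sets. Corollary 4.3 applies to every VC class and to random data, and needs robustness only near the samples.

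For the question of [11], Blondal et al. [20] proved that the Littlestone dimension must grow with $d$. We are not aware of an earlier unbounded lower bound on the VC dimension.

**Proof techniques** Induction on coordinates is due to Maurey [12] and Talagrand [21]. Steering a point into a set by estimated conditional probabilities is used in [22] for a single set. Controlling an adaptive process by VC dimension is a theme of smoothed online learning [23]. The new step here is Lemma C.1, which carries a count of transcripts through the induction.

## C Proof of the main theorem

### C.1 A union bound along one path

Let $\mathcal A$ be a finite nonempty set of disjoint intervals of positive length, which we treat as letters. Put $p_J=\gamma_1(J)$ for $J\in\mathcal A$. For a word $u=J_1\cdots J_j$, put $p_u=p_{J_1}\cdots p_{J_j}$. Write $u_{<j}$ for the first $j-1$ letters of $u$, and $\varnothing$ for the empty word.

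Call a function $F$ from words of length at most $T$ to $[0,1]$ *subharmonic* if

$$F(u)\le\sum_{J\in\mathcal A}p_JF(uJ)\qquad\text{whenever $u$ has length less than }T.$$

Let $U_F\subseteq\mathbb R^T$ be the union of the boxes $J_1\times\dots\times J_T$ with $F(J_1\cdots J_T)>0$. It is nonempty if $F(\varnothing)>0$.

The *transcript* of $F$ along a word $u$ of length $T$ is the list

$$\big(F(u_{<j}J)\big)_{1\le j\le T,\ J\in\mathcal A}.$$

**Lemma C.1.** *Let $\mathcal F$ be a finite nonempty family of subharmonic functions, and let $N(u)$ be the number of distinct transcripts of its members along $u$. For $z\sim\gamma_T$,*

$$\mathbb E\max_{F\in\mathcal F}F(\varnothing)^2\,e^{\operatorname{dist}(z,U_F)^2/4}\ \le\ \sum_{u\in\mathcal A^T}p_uN(u), \tag{6}$$

*where terms with $F(\varnothing)=0$ are read as zero.*

*Proof.* We use induction on $T$. For $T=0$, the left side is at most 1 and the right side equals 1.

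Let $T\ge1$, and partition $\mathcal F$ according to the vector $(F(J))_{J\in\mathcal A}$. The left side of (6) is subadditive over the parts. The right side is additive, because this vector is part of every transcript. We may therefore assume that $F(J)=f_J$ does not depend on $F$. We may also assume that some $f_J$ is positive, since otherwise the left side is zero.

Define $F_J(u)=F(Ju)$ and

$$N_J=\sum_{u\in\mathcal A^{T-1}}p_uN(Ju)>0.$$

The family $\{F_J:F\in\mathcal F\}$ is subharmonic and has exactly $N(Ju)$ transcripts along $u$. Write $z=(t,z')$. If $f_J>0$, the induction hypothesis gives

$$\mathbb E_{z'}\max_Fe^{\operatorname{dist}(z',U_{F_J})^2/4}\le N_J/f_J^2.$$

For every $s\in J$ and every $F$, we have

$$\operatorname{dist}(z,U_F)^2\le(t-s)^2+\operatorname{dist}(z',U_{F_J})^2.$$

Set $G(s)=N_J/f_J^2$ if $s\in J$ and $f_J>0$, and set $G(s)=\infty$ otherwise. For each $t$, the last two displays give

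$$\mathbb E_{z'}\max_Fe^{\operatorname{dist}(z,U_F)^2/4}\le\inf_se^{(t-s)^2/4}G(s).$$

Integrate over $t$, and apply (5) followed by the Cauchy–Schwarz inequality:

$$\mathbb E\max_Fe^{\operatorname{dist}(z,U_F)^2/4}\le\Big(\sum_J\frac{p_Jf_J^2}{N_J}\Big)^{-1}\le\frac{\sum_Jp_JN_J}{\big(\sum_Jp_Jf_J\big)^2}.$$

The numerator is the right side of (6). Since $F(\varnothing)\le\sum_Jp_Jf_J$ for every $F$, the lemma follows. ∎

### C.2 Proof of Theorem 3.4

Discard the sets of measure less than $\beta$. If none remain, there is nothing to prove. The supremum in (4) is over continuous functions on $\mathbb R^{nD}$, so it equals the supremum over a countable subfamily. By monotone convergence, we may assume that $\mathcal S$ is finite.

**Discretization.** Let $\theta=\beta/(10D)$. Let $\mathcal A$ consist of $K\le2\sqrt{D/\theta}+1$ disjoint intervals of length $D^{-1/2}$ that cover $[-\theta^{-1/2},\theta^{-1/2}]$. Chebyshev's inequality gives $\sum_Jp_J\ge1-\theta$.

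For a word $u$ of length $j\le D$, let $\nu_u$ be $\gamma_D$ conditioned on its first $j$ coordinates lying in the corresponding letters of $u$. Then

$$\nu_u(S)\le\sum_Jp_J\,\nu_{uJ}(S)+\theta.$$

For each $u$, fix a $\theta$-approximation $Q_u$ of $\nu_u$, as in Appendix A. Let $h_S(u)$ be the fraction of $Q_u$ that lies in $S$. Since $|h_S(u)-\nu_u(S)|\le\theta$, we obtain

$$h_S(u)\le\sum_Jp_Jh_S(uJ)+3\theta. \tag{7}$$

For $u$ of length $j$, define

$$v_S(u)=\max\{0,\ h_S(u)-\theta-3\theta(D-j)\}.$$

This function has three properties:

1. It is subharmonic, by (7) and $\sum_Jp_J\le1$.
2. At the root, $v_S(\varnothing)\ge\beta-2\theta-3\theta D\ge\beta/2$.
3. If $u$ has length $D$ and $v_S(u)>0$, then $\nu_u(S)>0$. Hence the box $u$ meets $S$.

**Several samples.** Let $T=nD$. Split a word $u$ of length at most $T$ into consecutive blocks $u^{(1)},\dots,u^{(n)}$ of length $D$. The last nonempty block may be incomplete, and later blocks are empty. Put

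$$F_S(u)=\prod_{i=1}^nv_S(u^{(i)}).$$

Appending a letter changes only one factor, so $F_S$ is subharmonic. Also $F_S(\varnothing)\ge(\beta/2)^n$.

Every box of $U_{F_S}$ meets $S^n$ and has diameter $\sqrt n$. For $z=(z_1,\dots,z_n)$, it follows that

$$\sum_i\operatorname{dist}(z_i,S)^2=\operatorname{dist}(z,S^n)^2\le2\operatorname{dist}(z,U_{F_S})^2+2n. \tag{8}$$

**Counting transcripts.** Fix a word $u$ of length $T$. The transcript of $F_S$ along $u$ is determined by the values of $h_S$ at $\varnothing$ and at the $nDK$ words $u^{(i)}_{<j}J$. These values are determined by the intersection of $S$ with a set of at most $(nDK+1)\,CV/\theta^2$ points. That set depends on $u$ but not on $S$. The Sauer–Shelah lemma gives

$$N(u)\le\big(CnDK/\theta^2\big)^V\le(nD/\beta)^{CV},$$

where we used $nD/\beta\ge2$.

By (8) and Lemma C.1, the left side of (4) is at most $e^{n/4}(2/\beta)^{2n}\max_uN(u)$. Since $4e^{1/4}\le9$, this proves (4). ∎

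### C.3 Proof of Theorem 3.3

Let $n_a$ be the number of samples in class $a$, and let $\mu_a$ be the law of that class. By Chernoff's bound, all $n_a$ are at least $wn/2$, except with probability at most $re^{-wn/8}\le\zeta/2$. Condition on labels for which this holds.

Put $\beta'=\beta/(2k)$ and $\tau=w^3/16000$. The preimages of the threshold sets under $g_a$ have VC dimension at most $V$. Apply Theorem 3.4 to them, followed by Markov's inequality at level $\zeta/(2r)$. With probability at least $1-\zeta/2$, every class $a$ and every threshold set $H$ with $\mu_a(H)\ge\beta'$ satisfy

$$\frac1{n_a}\sum_{i:\,y_i=a}\operatorname{dist}(z_i,g_a^{-1}H)^2\le16\log\frac3{\beta'}+\frac{CV}{n_a}\log\frac{nD}{\beta'}+\frac8{n_a}\log\frac{2r}\zeta.$$

The last term is at most 2, and $k\le1/w\le n$. The right side is therefore at most $Cw^{-1}(1+V/n)\log(nD/\beta)$. If the constant in (3) is large enough, this is at most $\tau\epsilon^2/\sigma^2$.

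A sample at latent distance less than $\epsilon/\sigma$ from $g_a^{-1}H$ has a view in $H$. We conclude:

> (★) If a threshold set $H$ has $\mu_a(H)\ge\beta'$, then all but at most $\tau n_a$ samples of class $a$ have a view in $H$.

The rest of part (a) is deterministic. Take $\psi$ and admissible targets with $\widehat{\mathcal L}\le w^2/1000$. Let $m_a$ be the mean target in class $a$, and put $\hat w_a=n_a/n$.

**The targets are nearly constant on each class.** Fix a class $a$ and a coordinate $j$, and let $t$ be a median of $\psi_j$ under $\mu_a$. Apply (★) to $\{\psi_j\ge t\}$ and to $\{\psi_j\le t\}$. All but $2\tau n_a$ samples of the class have views in both sets, and these samples satisfy $(\eta_{ij}-t)^2\le\ell_i$.

Clipping $t$ to $[-\sqrt{2/w},\sqrt{2/w}]$ preserves these inequalities, by (1). After clipping, each remaining sample satisfies $(\eta_{ij}-t)^2\le8/w$. The mean minimizes the sum of squared deviations, so summing over the classes gives

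$$\frac1n\sum_i(\eta_{ij}-m_{y_i,j})^2\le\widehat{\mathcal L}+\frac{16\tau}w\le\frac{w^2}{500}. \tag{9}$$

**The class means are separated.** By (9), the within-class covariance of the targets has trace at most $kw^2/500\le1/2$. Together with (1), this gives

$$\sum_a\hat w_am_a=0,\qquad\sum_a\hat w_am_am_a^\top\succeq\tfrac12\mathbf I.$$

Fix $a\ne a'$. Since $k=r-1$, some unit vector $v$ is orthogonal to the other $r-2$ means. Under the weights $\hat w$, the projections of the means onto $v$ have mean zero and variance at least $1/2$.

Only $\langle v,m_a\rangle$ and $\langle v,m_{a'}\rangle$ can be nonzero, so they have opposite signs. All the projections therefore lie in an interval of length at most $|m_a-m_{a'}|$. Their variance is then at most $|m_a-m_{a'}|^2/4$, which gives $|m_a-m_{a'}|\ge\sqrt2$.

**Test points concentrate at the class means.** Let $h=1/(4\sqrt k)$. Suppose that one of the $2k$ sets $\{\pm(\psi_j-m_{a,j})\ge h\}$ has $\mu_a$-measure at least $\beta'$. By (★), at least $wn/4$ samples of class $a$ have a view in this set. Each of them satisfies

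$$h^2\le2\ell_i+2(\eta_{ij}-m_{a,j})^2.$$

Summing and using (9), we get

$$\frac{w^2}{64}\le\frac{wh^2}4\le2\widehat{\mathcal L}+\frac{2w^2}{500}\le\frac{6w^2}{1000},$$

which is false. A union bound over the $2k$ sets now gives $\mu_a(|\psi-m_a|>1/4)\le\beta$.

With probability at least $1-(r+1)\beta$, the embeddings of the test point and of the $r$ labeled examples all lie within $1/4$ of their class means. The test embedding is then within $1/2$ of the example from its own class, and at least $\sqrt2-1/2$ from the others. This proves (a).

**A small loss is attainable.** Let $U$ be a $k\times r$ matrix whose rows are orthonormal and orthogonal to $(\sqrt{\hat w_a})_a$. Put $M=U\operatorname{diag}(\hat w)^{-1/2}$, so that $\|M\|_{\rm op}^2\le2/w$. The targets $\eta_i=Me_{y_i}$ satisfy (1), and $\psi=MB\psi^*$ belongs to $\mathcal H$. By Assumption 3.2 and Markov's inequality, outside a further event of probability at most $\zeta$,

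$$\widehat{\mathcal L}(\psi,\eta)\le\frac{2\alpha}{w\zeta}\le\frac{w^2}{1000}.$$

This proves (b). ∎

## D Proofs of the comparisons and consequences

### D.1 Proof of Theorem 4.1

Let $\phi$ equal 1 on $(-\infty,1]$, equal 0 on $[2,\infty)$, and be linear in between. Let $s=\lceil C_b'\log d\rceil$. Let $\mathcal H$ consist of the functions

$$\psi(x)=a+a_0\,\phi(\langle v,x\rangle+t)+\sum_{i=1}^ma_i\,\phi(\|Ax-q_i\|_1),\qquad A\in\mathbb R^{s\times d},$$

with all parameters free. They are computed by one constant-depth ReLU architecture with $O((m+d)s)$ weights. By [9], $V=O_b(m\log^2d)$.

(a) With probability at least $1-ne^{-cd}$, the function $1-2\phi(\langle e_1,x\rangle+3/2)$ equals $y_i$ on every view of every $x_i$. The construction at the end of Appendix C.3 then gives loss zero. Apply Theorem 3.3(a) with $\sigma=1$, $w=1/2$, $\beta=1/d$ and $\zeta=0.01$. Condition (3) holds because $\epsilon^2=d/100$ and $C_b(m/d)\log^3d\le n\le d^b$.

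(b) Every ball of radius $9\epsilon=0.9\sqrt d$ has probability at most $e^{-cd}$ under the data distribution. With probability at least $1-n^2e^{-cd}$, the samples are therefore at mutual distance at least $9\epsilon$. Fix such a sample.

Let $A$ be a standard Gaussian matrix divided by $2\epsilon s\sqrt{2/\pi}$. For any fixed $u$, Gaussian concentration gives

$$\frac{|u|}{4\epsilon}\le\|Au\|_1\le\frac{|u|}{\epsilon}$$

except with probability $2e^{-cs}$. Set

$$\psi(x)=\sum_{i=1}^n\eta_i\,\phi(\|A(x-x_i)\|_1).$$

A view of $x_i$ lies within $\epsilon$ of $x_i$ and at least $8\epsilon$ from the other samples. It is thus mapped to $\eta_i$, except with probability $2ne^{-cs}$ over $A$. Similarly, a fresh point is mapped to 0, except with probability $2ne^{-cs}+ne^{-cd}$. For $C'_b$ and $d$ large enough,

$$\mathbb E_A\Big[\sum_iK_i(\psi\ne\eta_i)+\Pr_x(\psi(x)\ne0)\Big]\le2n(n+1)e^{-cs}+ne^{-cd}<d^{-b}.$$

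Choose $A$ for which the bracket is less than $d^{-b}$. Any classifier based on $\psi$ is then constant outside a set of probability less than $d^{-b}$, so its error is at least $1/2-d^{-b}$. ∎

### D.2 Proof of Theorem 4.2

Let $\rho=3\epsilon$ and $N=2^{\lfloor V/2\rfloor}$. Since $d\ge CV\epsilon^4$, a random choice gives a set $\Theta$ of $N$ vectors of norm $\rho$ whose pairwise inner products are at most $0.01$ in absolute value.

For $u\in\Theta$, let $x\sim N(yu,\mathbf I)$ with $y$ a uniform sign. Let $\mathcal H$ consist of the affine images of the indicators of $\{\langle u,x\rangle\ge0\}$, for $u\in\Theta$. There are at most $2N+2\le2^V$ threshold sets, so $\mathcal H$ has capacity $V$. A sample has a view on the wrong side of its hyperplane with probability at most $e^{-2\epsilon^2}$. This gives Assumption 3.2.

We claim that any fixed classifier has error at most $0.4$ for fewer than $100e^{\rho^2}$ values of $u$. Suppose instead that this holds on a set $\Theta'$ of size at least $100e^{\rho^2}$. Let $Q_\pm$ be the average of $N(\pm u,\mathbf I)$ over $u\in\Theta'$. Then

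$$\chi^2(Q_\pm\,\|\,\gamma_d)=\frac1{|\Theta'|^2}\sum_{u,u'\in\Theta'}e^{\langle u,u'\rangle}-1\le0.01+e^{0.01}-1\le0.021.$$

Hence $\mathrm{TV}(Q_+,Q_-)\le\sqrt{0.021}<0.15$. The average error over $\Theta'$ is at least $(1-0.15)/2>0.4$, which is a contradiction.

Now draw $u$ uniformly from $\Theta$. Comparing with the distribution that has $u=0$ shows that $n$ labeled samples carry at most $n\rho^2/2$ nats of information about $u$. By the claim and the list-decoding form of Fano's inequality,

$$\Pr(\text{the learned classifier has error}\le0.4)\le\frac{n\rho^2/2+\log2}{\log N-\rho^2-\log100}.$$

This is at most $1/4$ when $V\ge C\epsilon^2$ and $n\le cV/\epsilon^2$. The expected error is therefore at least $0.3$. ∎

### D.3 Proof of Corollary 4.3

If $V\le n/10$, the Sauer–Shelah lemma shows that the labels can be fitted with probability at most $(10e)^{n/10}2^{-n}\le e^{-cn}$. So assume that $V>n/10$.

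With probability at least $1-2e^{-n/8}$, each sign occurs at least $n/4$ times. By Theorem 3.4, with probability at least $1-e^{-n}$, every threshold set $H$ of probability at least $1/2$ satisfies

$$\sum_i\operatorname{dist}(z_i,g^{-1}H)^2\le C\big(n+V\log(2nD)\big)\le C'V\log(2nD).$$

One of the sets $\{\psi\ge0\}$ and $\{\psi\le0\}$ has probability at least $1/2$. Take it as $H$. At least $n/4$ samples have no view in $H$, so the left side is at least $n\epsilon^2/(4\sigma^2)$. This proves the first statement.

For the second, take $\sigma=d^{-1/2}$ and $\epsilon=1/(2\operatorname{Lip}\psi)$, and use $V=O(WL\log W)$. ∎

### D.4 Proof of Corollary 4.4

Let $V\ge1$ be the VC dimension of $\mathcal S$. Fix a finite $(1-\lambda)/2$-net of the sphere. Let $g$ be a Borel map into this net that sends each $z\ne0$ to a net point nearest to $z/|z|$. The sets $g^{-1}S$, for $S\in\mathcal S$, are Borel. They form a family of VC dimension at most $V$, and so do their complements.

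Draw $z\sim\gamma_d$, and put $u=z/|z|$ and $R=(1-\lambda)|z|/4$. If $|z'-z|\le R$, then $|z'/|z'|-u|\le(1-\lambda)/2$, and so $\langle g(z'),u\rangle\ge\lambda$. Thus $g^{-1}S_u$ contains the ball of radius $R$ around $z$. In the same way, it is disjoint from the ball of radius $R$ around $-z$.

Apply Theorem 3.4 with $n=1$ and $\beta=1/2$ twice: to the preimages at the point $-z$, and to their complements at the point $z$. With positive probability, $|z|^2\ge d/4$ and, in both applications, every set of measure at least $1/2$ lies within squared distance $CV\log(2d)$ of the point.

Either $g^{-1}S_u$ or its complement has measure at least $1/2$. Therefore

$$\frac{(1-\lambda)^2d}{64}\le R^2\le CV\log(2d).$$

This proves the corollary. ∎
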